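# Forcing contracts without observing volatility

Claude

*Autonomous unpublished manuscript*

**Abstract.** The forcing contracts of Chiusolo, Hubert, Possamaï and Touzi depend on the spot covariance of the output, which no finite sample reveals. We ask what remains of them when the agent revises his action $m$ times between two observations. We work with Gaussian steps and state-independent coefficients. In the driftless problem, for every finite $m$, one bounded payoff of terminal output keeps the covariance near any prescribed attainable value at all $m$ dates, with high probability. We then consider a risk-neutral principal with $n$ observations and a CARA agent who also controls the drift. We assume non-degenerate covariances, a continuous constrained Hamiltonian, and a payment cap that diverges more slowly than $\log n$. For every fixed $m$, her value converges to the continuous-time forcing value. For scalar output whose variances differ by a factor of at most three, this persists when $m=o(\sqrt{\log n})$. For scalar output and finitely many actions, if $m\ge n^\alpha$ for some $\alpha>0$, the limit is instead the value of the contracts of Cvitanić, Possamaï and Touzi.

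## 1 Introduction

Continuous-time contract theory, from Holmström and Milgrom [10] to Sannikov [16], lets a principal (she) observe the whole path of an output controlled by an agent (he). When he also controls the volatility, Cvitanić, Possamaï and Touzi [5] proposed contracts that are linear in the quadratic variation. Chiusolo and Hubert [3] found that their optimality requires a duality assumption. Chiusolo, Hubert, Possamaï and Touzi [4] removed that assumption by allowing non-linear functions of the density of the quadratic variation. Their *forcing contracts* impose any attainable covariance on the agent.

Suppose now that the agent moves more often than the principal looks. Forcing then seems hopeless. If he can choose variance $1$, $2$ or $3$ at two dates, the schedules $(2,2)$ and $(1,3)$ give terminal output the same law. When the second is cheaper, no contract on terminal output makes the first optimal. Moreover, in the continuous-time uncertain volatility model, the extreme variances suffice for every payoff [1]. One would therefore expect a few hidden revisions to destroy most of the advantage of [4] over [5].

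This expectation is wrong. The advantage survives any fixed number of hidden revisions. Our contributions are the following.

$(i)$ **One observation suffices.** Take driftless Gaussian steps in any dimension, any compact set of covariances, and any $m$. A bounded payoff of terminal output keeps the agent near a prescribed covariance at all $m$ dates, as long as output stays in a prescribed ball (Theorem 3.2). In the counter-example of [3, 4], a single observation thus gives the full forcing value, for every $m$.

$(ii)$ **An explicit contract.** In dimension one, under a bound on the ratio of the extreme variances, a difference of two exponentials does this. After truncation its size is at most $\exp(Cm^2)$.

$(iii)$ **The forcing value as a limit.** In the CARA model of Assumption 4.1, the principal's value with $n$ observations tends to the value of [4] for every fixed $m$. It also does so for $m=o(\sqrt{\log n})$ when output is scalar and the variance ratio is at most three (Theorem 4.2).

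$(iv)$ **The linear value as a limit.** Under the same assumption, with scalar output and finitely many actions, the limit is the value of [5] whenever $m\ge n^\alpha$, however small $\alpha>0$ is (Theorem 4.3).

The two theories are thus limits of one model, for different relative speeds of the two parties. We do not locate the transition between $\sqrt{\log n}$ and the powers of $n$.

Discrete-time limits of agency models are known to depend on the information structure; see Hellwig and Schmidt [9], Sadzik and Stacchetti [15], and, for repeated games, Fudenberg and Levine [8]. Ekren and Nadtochiy [7] show on trees that non-quadratic incentives can change the limit. Their agent acts once per observation. Steep payments in the Gaussian tails go back to Mirrlees [13]. Müller [14] combines them with a random spot check to control a drift that is revised at discrete dates. Here the intermediate positions are never checked. Error bounds for piecewise constant controls [11] concern regular payoffs, whereas $(iv)$ must hold uniformly over Borel contracts. Its proof borrows two ideas from regularity theory: suitable differences of a solution of a Bellman equation are subsolutions [2], and growth lemmas can be iterated across scales [12].

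Section 2 sets up the model. Section 3 treats one observation and Section 4 frequent observations. Section 5 gives examples, and the appendix proves a lemma on Markov chains.

**Notations.** $G,G_1,G_2,\dots$ are independent standard Gaussian vectors in $\mathbb R^d$. For a positive semi-definite matrix $S$, we set $P_Su(y):=\mathbb E[u(y+S^{1/2}G)]$ and $S[v]:=v^\top Sv$. We write $\mathcal E$ for the continuous functions bounded by some $Ce^{C|y|}$, and $\|\cdot\|$ for the supremum norm. Constants $C$ may change from line to line.

## 2 Model and previous results

### 2.1 General framework

Actions lie in a compact metric space $B$. The drift $\mu:B\to\mathbb R^d$, the covariance $a$ and the cost $c$ are continuous, and $\min c=0$. Put $\mathbf\Sigma:=a(B)$. When $d=1$, its extremes are $\underline s$ and $\overline s$.

The horizon is $1$. There are $N=nm$ decision dates, $\delta:=1/N$, and
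$$X_0=0,\qquad X_{k+1}=X_k+\delta\mu(\beta_k)+\sqrt\delta\,a(\beta_k)^{1/2}G_{k+1},$$
where $\beta_k$ is a Borel function of $(X_0,\dots,X_k)$. A contract $\xi$ is a Borel function of $(X_m,X_{2m},\dots,X_{nm})$ with $|\xi|\le M_n$.

The agent has risk aversion $r>0$ and maximises
$$-\frac1r\log\mathbb E\exp\Big(-r\Big(\xi-\delta\sum_{k<N}c(\beta_k)\Big)\Big).$$
He accepts the contract if the maximum is non-negative. For a fixed $p\in\mathbb R^d$, the principal's value $V_{n,m}$ is the supremum of $\mathbb E[p\cdot X_N-\xi]$ over accepted contracts and optimal responses.

### 2.2 Previous results

Following [4], define
$$f(z,b):=z\cdot\mu(b)-c(b),\qquad h(z,\gamma,b):=f(z,b)+\tfrac12\mathrm{Tr}[\gamma a(b)],$$
$$F(z,S):=\max_{a(b)=S}f(z,b),\qquad H(z,\gamma):=\max_{b\in B}h(z,\gamma,b).$$
The surplus net of the risk premium is $\pi(z,b):=p\cdot\mu(b)-c(b)-\frac r2a(b)[z]$. In the continuous-time version of the model, the reduced problems of [4] and [5] are solved by pointwise optimisation. Their values are, respectively,
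$$V_F:=\sup\{\pi(z,b):f(z,b)=F(z,a(b))\},$$
$$V_H:=\sup\{\pi(z,b):h(z,\gamma,b)=H(z,\gamma)\text{ for some }\gamma\}.$$
Always $V_H\le V_F$, with equality under the duality assumption of [3, 4]. Our proofs use only these two formulas.

## 3 Forcing with one observation

### 3.1 Main result

For $g\in\mathcal E$, define the values and regrets of the driftless, costless problem by
$$u_0:=g,\qquad u_{j+1}:=\mathcal Tu_j:=\max_{S\in\mathbf\Sigma}P_Su_j,\qquad \Delta_j(y,S):=u_{j+1}(y)-P_Su_j(y).\tag{3.1}$$
The index $j$ counts the steps that remain after the current one. All these functions are continuous.

**Definition 3.1.** The payoff $g$ is *$(m,R,\varepsilon)$-forcing* for $S^\star\in\mathbf\Sigma$ if $\Delta_j(y,S)>0$ whenever $j<m$, $|y|\le R$, $S\in\mathbf\Sigma$ and $|S-S^\star|\ge\varepsilon$. The infimum of these regrets is its *margin*.

The margin is positive by compactness, and it scales linearly with $g$.

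**Theorem 3.2.** *Let $\mathbf\Sigma$ be any compact set of positive semi-definite matrices.*

*$(i)$ For all $S^\star\in\mathbf\Sigma$, $m$, $R$ and $\varepsilon>0$, there is a bounded continuous $(m,R,\varepsilon)$-forcing payoff for $S^\star$.*

*$(ii)$ Let $d=1$ and $0<\underline s<\overline s$, and let $s\in\mathbf\Sigma$ satisfy*
$$s>\overline s\,\frac{\sqrt{\overline s}-\sqrt{\underline s}}{\sqrt{\overline s}+\sqrt{\underline s}}.\tag{3.2}$$
*This holds for every $s\in\mathbf\Sigma$ if $\overline s\le3\underline s$. For every small enough $\varepsilon>0$, there is $C$ such that, for $L\ge C$ and $t:=s+\varepsilon/2$,*
$$g_L(y):=\exp\Big(\frac{Ly}{\sqrt{\overline s}}-\frac{L^2t}{2\overline s}\Big)-\exp\Big(-\frac{Ly}{\sqrt{\underline s}}-\frac{L^2t}{2\underline s}\Big)$$
*is $(m,L/C,\varepsilon)$-forcing for $s$, simultaneously for all $m$.*

*Moreover, for all $K$ and $\varepsilon>0$, there is $C'$ such that every $m$ admits a continuous $(m,K\sqrt m,\varepsilon)$-forcing payoff for $s$ with margin at least $1$ and $\|g\|\le\exp(C'm^2)$.*

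The contract $g_L$ combines a bonus for a very large gain with a fine for a very large loss. After a large gain the agent will use $\overline s$, and after a large loss he will use $\underline s$. The exponents make the two prospects grow at the same rate with the remaining horizon. Today, however, the fine is more sensitive to variance than the bonus. The agent therefore raises the variance until the fine is about to dominate, and this happens near $s$ at every date.

### 3.2 Proof of Theorem 3.2 $(i)$

We allow date-dependent compact sets $\Sigma_j\ni S^\star$, maximising over $\Sigma_j$ in the definition of $u_{j+1}$. Call a finite family of such sets *forceable* if it admits a forcing payoff in $\mathcal E$ for all $R$ and $\varepsilon$. We show by induction on the length that every family is forceable. The empty family is. Consider $(\Sigma_0,\dots,\Sigma_m)$.

Write $w^\lambda\rightsquigarrow w$ for locally uniform convergence as $\lambda\to\infty$, with a common bound $Ce^{C|y|}$. This implies $P_Sw^\lambda(y)\to P_Sw(y)$, locally uniformly in $(y,S)$.

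*Step 1: a steep fine imposes a cap.* Fix a unit vector $v$. For $j\le m$, put
$$t_j:=S^\star[v]+\sum_{i=j}^{m-1}\min_{S\in\Sigma_i}S[v],\qquad \Sigma_j':=\{S\in\Sigma_j:S[v]\le t_j\}\ni S^\star.$$
We claim that $(\Sigma_j)$ is forceable if $(\Sigma_j')$ is.

Let $g$ be forcing for $(\Sigma_j')$, with values $u_j'$, and set
$$E_j(y):=\exp(\lambda v\cdot y-\lambda^2t_j/2-\lambda^{3/2}).$$
Let $u_j^\lambda$ be the values of $g-E_0$ for $(\Sigma_j)$, and put $w_j^\lambda:=u_j^\lambda+E_j$. For $j<m$, we have $P_SE_j\ge E_{j+1}$ on $\Sigma_j$, with equality for some $S$. Hence $|w^\lambda_{j+1}|\le\max_{S\in\Sigma_j}P_S|w_j^\lambda|$, which gives a common exponential bound.

Locally uniformly in $y$, we have $E_j\to0$, and
$$P_SE_j\to0\ \text{ uniformly on }\Sigma_j',\qquad P_SE_j\to\infty\ \text{ uniformly on }\{S[v]\ge t_j+\eta\},$$
for every $\eta>0$. The compact sets $\Sigma_j^\eta:=\Sigma_j\cap\{S[v]\le t_j+\eta\}$ decrease to $\Sigma_j'$ as $\eta\downarrow0$. By induction on $j\le m$, it follows that $w_j^\lambda\rightsquigarrow u_j'$, and that $u_{j+1}^\lambda\to u'_{j+1}$ locally uniformly.

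The new regret is $u^\lambda_{j+1}-P_Sw_j^\lambda+P_SE_j$. By compactness, for small $\eta$, the function $u'_{j+1}-P_Su_j'$ is bounded below by a positive constant on
$$\{|y|\le R,\ S\in\Sigma_j^\eta,\ |S-S^\star|\ge\varepsilon\}.$$
Outside $\Sigma_j^\eta$, the term $P_SE_j$ diverges. Thus $g-E_0$ is forcing for large $\lambda$, which proves the claim.

Choose unit vectors $v_1,\dots,v_{d'}$ such that the numbers $S[v_i]$ determine a symmetric matrix. Applying the claim $d'$ times, we may assume that
$$S[v_i]\le S^\star[v_i]\quad\text{for all }S\in\Sigma_m\text{ and all }i.\tag{3.3}$$

*Step 2: a steep bonus acts only at the earliest date.* Fix $g\in\mathcal E$ with values $u_j$, a unit vector $v$, and $t>0$. This time, put
$$t_j:=t+\sum_{i=j}^{m-1}\max_{S\in\Sigma_i}S[v],\qquad E_j(y):=\exp(\lambda v\cdot y-\lambda^2t_j/2).$$
For $j<m$, we have $0\le P_SE_j\le E_{j+1}$ on $\Sigma_j$, with equality on the right for some $S$. Also $E_{j+1}\to0$ locally uniformly. As in Step 1, the values of $g+E_0$ are therefore $w_j^\lambda+E_j$, with $w_j^\lambda\rightsquigarrow u_j$ for $j\le m$.

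Consequently, locally uniformly, the regrets with $j<m$ change by $o(1)$. The function
$$\Gamma(y,S):=P_{S^\star}u_m(y)-P_Su_m(y),$$
which is a lower bound for $\Delta_m$, changes by $(P_{S^\star}-P_S)E_m+o(1)$.

*Step 3: conclusion.* By the induction hypothesis, choose a forcing payoff $g$ for $(\Sigma_0,\dots,\Sigma_{m-1})$. By (3.3), there is $\eta>0$ such that every $S\in\Sigma_m$ with $|S-S^\star|\ge\varepsilon$ satisfies $S[v_i]\le S^\star[v_i]-2\eta$ for some $i$.

For each $i$ with $S^\star[v_i]\ge2\eta$, add in turn the bonus of Step 2, with $v=v_i$ and $t=S^\star[v_i]-\eta$. The term $(P_{S^\star}-P_S)E_m$ is non-negative on $\Sigma_m$ by (3.3). It diverges uniformly on
$$\{|y|\le R,\ S[v_i]\le S^\star[v_i]-2\eta\}.$$
Initially $\Gamma\ge-C$ for $|y|\le R$. Choose each $\lambda$ so large that the regrets with $j<m$ stay positive, the error in $\Gamma$ is at most $1$, and the divergent term exceeds $C+d'+1$. The resulting payoff is forcing for $(\Sigma_0,\dots,\Sigma_m)$.

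Finally, $(g\wedge T)\vee(-T)\rightsquigarrow g$ as $T\to\infty$. The regrets then converge locally uniformly, so a truncation of $g$ is still forcing. ∎

### 3.3 Proof of Theorem 3.2 $(ii)$

Put $\lambda:=L/\sqrt{\overline s}$, $\kappa:=L/\sqrt{\underline s}$ and $\rho:=e^{L^2/2}$. Write $g_L=E_+-E_-$ for the two exponentials. For $S\in\mathbf\Sigma$,
$$P_SE_+\le P_{\overline s}E_+=\rho E_+,\qquad P_SE_-\ge P_{\underline s}E_-=\rho E_-.$$
Hence $\mathcal Tg_L\le\rho g_L$.

*Step 1: a subsolution.* Let $A:=e^{\lambda^2(s-\varepsilon)/2}$ and $\underline u:=(E_+-A)^+-E_-\le g_L$. Note that $E_+(y)\ge A$ exactly when $y\ge y_+:=\lambda(s-\varepsilon/4)$.

For $y\le y_+$, we have $P_{\underline s}\underline u\ge-\rho E_-=\rho\underline u$. For $y\ge y_+$,
$$\log\frac{P_{\overline s}E_-(y)}{\rho A}\le\frac12\big[(\kappa^2-\lambda^2)\overline s-(\kappa+\lambda)^2s\big]+C\varepsilon L^2.$$
By (3.2), the bracket is a negative multiple of $L^2$. For small $\varepsilon$ and large $L$, we obtain $P_{\overline s}E_-\le(\rho-1)A$ on $[y_+,\infty)$. There,
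$$P_{\overline s}\underline u\ge\rho E_+-A-(\rho-1)A\ge\rho\underline u.$$
Thus $\mathcal T\underline u\ge\rho\underline u$ everywhere. By monotonicity and homogeneity,
$$\rho^j\underline u\le u_j\le\rho^jg_L\quad\text{for every }j.\tag{3.4}$$

*Step 2: the regrets.* Let $|y|\le R_L:=\frac\varepsilon8\min(\lambda,\kappa-\lambda)$. We have
$$\frac{P_SE_-(y)}{P_SE_+(y)}=\exp\Big(-(\kappa+\lambda)y+\tfrac12(\kappa^2-\lambda^2)(S-t)\Big).$$
This ratio is at least $1$ for $S\ge s+\varepsilon$. For $S=s$, it tends to $0$ uniformly as $L\to\infty$. A Gaussian change of mean gives
$$\frac{P_s(E_+-A)^+(y)}{P_sE_+(y)}=\mathbb E\Big[\big(1-e^{-\lambda(y+\lambda\varepsilon/4+\sqrt sG)}\big)^+\Big],$$
which tends to $1$ uniformly. For $S\le s-\varepsilon$, we have $P_SE_+\le e^{-\lambda^2\varepsilon/2}P_sE_+$.

For large $L$ and all $j$, (3.4) now yields
$$P_su_j(y)\ge\tfrac12\rho^jP_sE_+(y),\qquad P_Su_j(y)\le\tfrac14\rho^jP_sE_+(y)\quad\text{if }|S-s|\ge\varepsilon.$$
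So $g_L$ is $(m,R_L,\varepsilon)$-forcing for every $m$, with margin at least $e^{-CL^2}$.

*Step 3: truncation.* Truncating at $\pm T$ changes $g_L$ by at most $(E_+^2+E_-^2)/T$. Since $|\mathcal Tu-\mathcal Tu'|\le\mathcal T|u-u'|$, the regrets with $j<m$ and $|y|\le R_L$ change by at most $e^{CL^2m}/T$. For a suitable $T=e^{C_1L^2m}$, half of the margin survives. Take $L$ to be a large multiple of $\sqrt m$, and rescale the payoff. ∎

**Remark 3.3.** Large stakes are unavoidable. Let $d=1$, and let $s$ be isolated in $\mathbf\Sigma$ with $0<\underline s<s<\overline s$. With $\mathcal I_{v,w}:=\int_v^wP_t\,dt$, the semigroup property gives
$$\mathcal I_{s,\overline s}\Delta_0(\cdot,\underline s)+\mathcal I_{\underline s,s}\Delta_0(\cdot,\overline s)=\mathcal I_{\underline s,\overline s}\Delta_0(\cdot,s).$$
For small $\varepsilon$, forcing makes $\Delta_0(\cdot,s)$ vanish on $[-R,R]$. Evaluating at $0$ shows that margin $1$ and $R\ge1$ require $\|g\|\ge e^{R^2/(2\overline s)}/C$. For $R=K\sqrt m$, this is exponential in $m$.

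## 4 Frequent observations

### 4.1 Main results

**Assumption 4.1.** Every $a(b)$ is positive definite. For every $z$, the map $F(z,\cdot)$ is continuous on $\mathbf\Sigma$. The cap satisfies $M_n\to\infty$ and $M_n=o(\log n)$.

The continuity condition is automatic when $B$ is finite. Since $F$ is uniformly Lipschitz in $z$, it implies joint continuity. Non-degeneracy makes the transition law continuous in $b$ in total variation, so optimal responses exist by backward induction.

**Theorem 4.2.** *Let Assumption 4.1 hold.*

*$(i)$ For every sequence $(m_n)$, we have $V_H\le\liminf V_{n,m_n}\le\limsup V_{n,m_n}\le V_F$.*

*$(ii)$ For every fixed $m$, we have $V_{n,m}\to V_F$.*

*$(iii)$ If $d=1$, $\overline s\le3\underline s$ and $m_n=o(\sqrt{\log n})$, then $V_{n,m_n}\to V_F$.*

**Theorem 4.3.** *Let Assumption 4.1 hold, with $d=1$ and $B$ finite. If $m_n\ge n^\alpha$ for some $\alpha>0$, then $V_{n,m_n}\to V_H$.*

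Below, $m=m_n$, and a *block* consists of the $m$ steps between two observations. Error terms are uniform over strategies and, in the upper bounds, over contracts.

### 4.2 Proof of Theorem 4.2: lower bounds

*Step 1: one block.* Fix $z$ and a symmetric $\gamma$. Let $g=g_n$ be continuous with $\|g\|\le n^{1/4}$, and set
$$\phi(x):=\big(z\cdot x+\tfrac12(\gamma+rzz^\top)[x]\big)\mathbf 1_{\{|x|\le1\}}+\delta g(x/\sqrt\delta).$$
Put $Y_k:=X_k/\sqrt\delta$ and $\zeta:=\phi(X_m)-\delta\sum_{k<m}c(\beta_k)$.

The variable $\zeta$ is uniformly bounded. In every $L^q$, we have $X_m=O(n^{-1/2})$ and $\zeta-z\cdot X_m=O(n^{-3/4})$. Also,
$$\mathbb E[X_mX_m^\top]=\delta\,\mathbb E\sum_{k<m}a(\beta_k)+O(n^{-3/2}).$$
A Taylor expansion gives
$$-\frac1r\log\mathbb Ee^{-r\zeta}=\mathbb E\zeta-\frac r2\delta\,\mathbb E\sum_{k<m}a(\beta_k)[z]+o(1/n).\tag{4.1}$$

Removing the drift changes the law of one step by $O(\sqrt\delta)$ in total variation. Since $\|u_j\|\le\|g\|$, telescoping (3.1) gives
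$$\mathbb Eg(Y_m)=u_m(0)-\mathbb E\sum_{k<m}\Delta_{m-1-k}(Y_k,a(\beta_k))+O(m\sqrt\delta\|g\|).$$
Hence (4.1) equals $\delta u_m(0)+\delta\,\mathbb E\sum_{k<m}q_k+o(1/n)$, where
$$q_k:=h(z,\gamma,\beta_k)-\Delta_{m-1-k}(Y_k,a(\beta_k)).$$

Let $\beta^\star$ maximise the left side of (4.1), with value $w$. We have shown that
$$\beta^\star\text{ maximises }\frac1m\mathbb E\sum_{k<m}q_k\text{ up to }o(1).\tag{4.2}$$
Put $\bar\pi:=\frac1m\mathbb E\sum_{k<m}\pi(z,\beta_k^\star)$. Under $\beta^\star$, (4.1) also gives
$$\mathbb E[p\cdot X_m-\phi(X_m)+w]=(\bar\pi+o(1))/n.\tag{4.3}$$

*Step 2: the contract.* Define
$$I_i:=\sum_{l=1}^i\big(\phi(X_{lm}-X_{(l-1)m})-w\big).$$
Let $\nu$ be the first $i$ with $|I_i|>M_n/2$, or $n$ if there is none. Offer $\xi:=I_\nu$. The increments of $I$ are uniformly bounded, so $|\xi|\le M_n$ for large $n$.

By backward induction, the agent's continuation certainty equivalent at observation $i$ is $I_{i\wedge\nu}$. He therefore accepts. It is optimal for him to repeat $\beta^\star$ until $\nu$ and to use a costless action afterwards.

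Under repetition of $\beta^\star$, the increments of $I$ are i.i.d., with mean and variance $O(1/n)$. Kolmogorov's inequality gives $\mathbb P(\nu<n)\to0$. By (4.3) and Wald's identity,
$$V_{n,m}\ge\bar\pi+o(1).\tag{4.4}$$

*Step 3: breaking ties.* Suppose that $b_0$ maximises $h(z_0,\gamma_0,\cdot)$ on a compact set $B'\subset B$. Observe that $\pi(z_0,\cdot)=h(p,-rz_0z_0^\top,\cdot)$. For $\theta\in(0,1)$, put
$$(z,\gamma):=(1-\theta)(z_0,\gamma_0)+\theta(p,-rz_0z_0^\top).$$
Every maximiser $b$ of $h(z,\gamma,\cdot)$ on $B'$ satisfies $\pi(z_0,b)\ge\pi(z_0,b_0)$. Hence $\pi(z,b)\ge\pi(z_0,b_0)-C\theta$.

Fix $\eta>0$. Taking $B'=B$, we find $(z,\gamma)$ such that every maximiser of $h(z,\gamma,\cdot)$ has $\pi(z,b)\ge V_H-\eta$. With $g=0$, (4.2) and compactness give $\liminf\bar\pi\ge V_H-\eta$. By (4.4), this proves the lower bound in $(i)$.

*Step 4: forcing.* Taking for $B'$ a level set of $a$, we find $(z,S^\star)$ such that every maximiser of $f(z,\cdot)$ on $\{a=S^\star\}$ has $\pi(z,b)\ge V_F-\eta$. Set $\gamma=0$. Call $b$ *good* if
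$$|a(b)-S^\star|\le\varepsilon\quad\text{and}\quad f(z,b)\ge F(z,S^\star)-\varepsilon.$$
By compactness, we can fix $\varepsilon>0$ so that good actions satisfy $\pi(z,b)\ge V_F-2\eta$.

Given $\eta'>0$, choose $\varepsilon'\le\varepsilon$ such that $|F(z,S)-F(z,S^\star)|\le\eta'\varepsilon$ whenever $|S-S^\star|<\varepsilon'$. Since $\mathbb E|Y_k|^2\le Cm$ for $k\le m$, we can choose $K$ with $\mathbb P(|Y_k|>K\sqrt m)\le\eta'\varepsilon$ under every strategy.

Let $g$ be $(m,K\sqrt m,\varepsilon')$-forcing for $S^\star$, with margin at least $\varepsilon+\operatorname{osc}f(z,\cdot)$. In cases $(ii)$ and $(iii)$, Theorem 3.2 provides such a $g$ with $\|g\|\le n^{1/4}$ for large $n$. If $\mathbf\Sigma$ is a singleton, take $g=0$.

The loss $\ell_k:=F(z,S^\star)-q_k$ is always at least $-\operatorname{osc}f(z,\cdot)$. On $\{|Y_k|\le K\sqrt m\}$, it is at least $-\eta'\varepsilon$, and it is at least $\varepsilon$ if $\beta_k$ is not good. Thus, with $C$ independent of $\eta'$,
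$$\mathbb E\ell_k\ge\varepsilon\,\mathbb P(\beta_k\text{ is not good})-C\eta'\varepsilon.$$
Compare this with the strategy that picks a covariance of zero regret and then maximises $f(z,\cdot)$ at that covariance. It has $\mathbb E\ell_k\le C\eta'\varepsilon$.

By (4.2), the expected fraction of dates at which $\beta^\star$ is not good is at most $C\eta'+o(1)$. Hence $\liminf\bar\pi\ge V_F-2\eta-C\eta'$. Use (4.4), then let $\eta'\to0$ and $\eta\to0$. ∎

### 4.3 Proof of Theorem 4.2: upper bound

Fix an accepted contract and an optimal response $\beta$. Let $W_k$ be the minimal conditional expectation at date $k$ of $\exp(-r\xi+r\delta\sum_{j\ge k}c(\beta_j))$. Then $W_0\le1$ and
$$A_n^{-1}\le W_k\le A_n,\qquad A_n:=e^{rM_n}=n^{o(1)}.$$
Write $\mathbb E_k$ for conditional expectation at date $k$, and define
$$D_k:=e^{r\delta c(\beta_k)}\frac{W_{k+1}}{W_k}-1,\qquad \varrho_k:=\mathbb E_k[D_k-\log(1+D_k)],$$
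$$Z_k:=-\frac{a(\beta_k)^{-1/2}\,\mathbb E_k[D_kG_{k+1}]}{r\sqrt\delta}.$$
Optimality gives $\mathbb E_kD_k=0$. Summing $\log(1+D_k)$ over $k$, we find
$$\mathbb E[p\cdot X_N-\xi]\le\delta\,\mathbb E\sum_{k<N}\Pi_k,\qquad \Pi_k:=p\cdot\mu(\beta_k)-c(\beta_k)-\frac{\varrho_k}{r\delta}\le C.\tag{4.5}$$

Choose a constant $\Lambda$ such that $\Pi_k\le V_H$ whenever $\varrho_k>\Lambda\delta$, and work on $\{\varrho_k\le\Lambda\delta\}$. We use the inequality
$$x-\log(1+x)\ge\frac{x^2}{2(1+x^+)},\qquad x>-1.$$
Since $1+D_k\le CA_n^2$, it gives $\mathbb E_kD_k^2\le CA_n^2\delta=o(1)$. For a unit vector $v$, the Cauchy–Schwarz inequality then yields
$$(\mathbb E_k[D_k\,v\cdot G_{k+1}])^2\le2\varrho_k\,\mathbb E_k[(v\cdot G_{k+1})^2(1+D_k^+)]=2\varrho_k(1+o(1)).$$
Therefore
$$|Z_k|\le C,\qquad \Pi_k\le\pi(Z_k,\beta_k)+o(1)\quad\text{on }\{\varrho_k\le\Lambda\delta\}.\tag{4.6}$$

Let $a(b)=a(\beta_k)$, and put $\theta:=\sqrt\delta\,a(b)^{-1/2}(\mu(b)-\mu(\beta_k))$. Deviating to $b$ is not profitable, so
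$$1\le e^{r\delta(c(b)-c(\beta_k))}\,\mathbb E_k\big[(1+D_k)e^{\theta\cdot G_{k+1}-|\theta|^2/2}\big].$$
The expectation equals $1-r\delta Z_k\cdot(\mu(b)-\mu(\beta_k))+o(\delta)$. Hence $f(Z_k,\beta_k)\ge F(Z_k,a(\beta_k))-o(1)$.

By compactness and the continuity of $F$, we get $\pi(Z_k,\beta_k)\le V_F+o(1)$. The bound $\limsup V_{n,m_n}\le V_F$ follows from (4.5) and (4.6). ∎

### 4.4 Proof of Theorem 4.3

Only the upper bound remains. We show that, around most points where an action is used, its regret is smaller than any prescribed power of $1/m$. This makes the value function smooth enough to define $\gamma$.

The following lemma is proved in the appendix. Throughout, $\tau:=\lceil m^{1/10}\rceil$.

**Lemma 4.4.** *Consider the real Markov chain $Y_0=0$,*
$$Y_{k+1}=Y_k+\mu_k(Y_k)+\sqrt{a_k(Y_k)}\,G_{k+1},\qquad k<m,$$
*with Borel coefficients satisfying $|\mu_k|\le C_0m^{-1/2}$ and $0<\underline s\le a_k\le\overline s$. Let $\mathcal D\subset\{0,\dots,m-1\}\times\mathbb R$ be Borel. Let $\chi_k(y)$ be the probability that the chain started from $(k,y)$ avoids $\mathcal D$ at dates $k,\dots,m-1$. Let $\mathsf k$ be an independent uniform date in $\{0,\dots,m-1\}$, and fix $q>0$.*

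*Outside an event whose probability tends to $0$ as $m\to\infty$, uniformly in the coefficients and in $\mathcal D$, the relation $(\mathsf k,Y_{\mathsf k})\in\mathcal D$ implies that $\mathsf k+\tau<m$ and*
$$\chi_j(y)\le m^{-q}\quad\text{for all }\mathsf k\le j\le\mathsf k+\tau,\ |y-Y_{\mathsf k}|\le\tau.$$

*Step 1: regrets are subsolutions.* Fix a block and the observations that precede it. Number its dates $0,\dots,m$, and let $y$ be the displacement within the block divided by $\sqrt\delta$. Then $W_k$ is a function of $y$, and
$$W_k=\min_b\mathcal L_bW_{k+1},\qquad \mathcal L_bu(y):=e^{r\delta c(b)}P_{a(b)}u\big(y+\sqrt\delta\mu(b)\big).$$
By dynamic programming over the minimising actions, the principal has a preferred optimal response that depends only on past observations and the current position. We may therefore write it as $\beta_k(y)$.

Put $Q_k^b:=\mathcal L_bW_{k+1}-W_k\in[0,CA_n]$. The operators $\mathcal L_b$ commute, so
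$$Q_k^b+\mathcal L_bQ_{k+1}^{b'}=\mathcal L_b\mathcal L_{b'}W_{k+2}-W_k$$
is symmetric in $(b,b')$. Taking $b'=\beta_k(y)$ gives
$$Q_k^b(y)\le\mathcal L_{\beta_k(y)}Q_{k+1}^b(y),\qquad k\le m-2.$$
Moreover, $Q^b$ vanishes on $\mathcal D^b:=\{(k,y):\beta_k(y)=b\}$. By iteration, $Q_k^b\le CA_n\chi_k^b$, where $\chi^b$ is the probability of avoiding $\mathcal D^b$.

Let $q_0:=3+1/\alpha$, and call a quantity *negligible* if it is $O(m^{-q_0})$. For large $n$, we have $A_n\le m$ and $\delta W_k\ge m^{-2-1/\alpha}$. Negligible quantities are therefore $o(\delta W_k)$.

Apply Lemma 4.4 with $q=q_0+2$ to each of the finitely many sets $\mathcal D^b$. Except at an expected fraction $o(1)$ of the dates, the current point $(k,y)$ and the action $\beta:=\beta_k(y)$ satisfy $k+\tau<m$ and
$$Q_j^\beta(y')\le Cm^{-q_0-1}\quad\text{for }k\le j\le k+\tau,\ |y'-y|\le\tau.\tag{4.7}$$

*Step 2: constructing $\gamma$.* Fix such a point, and put $U:=\mathcal L_\beta^\tau W_{k+\tau}$. Telescoping gives
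$$U=\mathcal L_\beta W_{k+1}+\sum_{j=1}^{\tau-1}\mathcal L_\beta^jQ_{k+j}^\beta.$$
By (4.7) and Gaussian tail bounds, the sum and its derivative at $y$ are negligible. Differentiating the Gaussian kernel in the first term, we obtain, up to negligible errors,
$$U(y)=W_k(y),\qquad U'(y)=-r\sqrt\delta\,Z_kW_k(y).\tag{4.8}$$

The operator $\mathcal L_b$ is the value at time $1$ of the Gaussian semigroup $(\mathcal L_b^t)_{t\ge0}$ with generator
$$\mathcal A_b:=r\delta c(b)+\sqrt\delta\mu(b)\partial+\tfrac12a(b)\partial^2.$$
For $b\in B$ and $t\in[0,\tau]$, set $\varphi(t):=\mathcal L_b^t\mathcal L_\beta^{\tau-t}W_{k+\tau}(y)$. The total variance is at least $\tau\underline s$, and $\delta\tau\le1$. Hence $|\varphi^{(l)}|\le C_lA_n\tau^{-l}$ for every $l$. Furthermore,
$$\varphi'(0)=(\mathcal A_b-\mathcal A_\beta)U(y),$$
$$\varphi(t+1)-\varphi(t)=\mathcal L_b^t\mathcal L_\beta^{\tau-1-t}\big(Q^b_{k+\tau-1}-Q^\beta_{k+\tau-1}\big)(y).\tag{4.9}$$

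Fix an integer $l\ge10(q_0+1)$. There are weights $\omega_0,\dots,\omega_{l-1}$ such that
$$\psi'(0)=\sum_{t<l}\omega_t\big(\psi(t+1)-\psi(t)\big)$$
for all polynomials $\psi$ of degree at most $l$. Taking $\psi(t)=t$ shows that they sum to $1$. By Taylor's formula, the same identity holds for $\varphi$ up to a negligible error.

Let $\mathcal K_t(x)$ be the convolution kernel in (4.9). For $t<l$, its variance is $(\tau-1)a(\beta)+O(1)$, its mean is $O(1)$, and its mass tends to $1$. Thus $\mathcal K_t/\mathcal K_0\to1$ uniformly on $\{|x|\le\tau^{3/4}\}$. It follows that $\sum_t\omega_t\mathcal K_t\ge0$ on this set for large $m$. Outside it, each kernel has mass $O(e^{-\sqrt\tau/C})$.

Since $Q^b\ge0$, (4.7) and (4.9) show that the negative part of $\varphi'(0)$ is negligible. Divide by $r\delta W_k(y)$, use (4.8), and set
$$\gamma:=-\frac{U''(y)}{r\delta W_k(y)}.$$
This number does not depend on $b$, and we obtain
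$$h(Z_k,\gamma,\beta)\ge h(Z_k,\gamma,b)-o(1)\quad\text{for all }b\in B.\tag{4.10}$$

*Step 3: conclusion.* For each $\beta\in B$, the set
$$\{(z,\eta):\text{some }\gamma\text{ satisfies }h(z,\gamma,\beta)\ge h(z,\gamma,b)-\eta\text{ for all }b\}$$
is a projection of a polyhedron, and so it is closed. Thus (4.10) and $|Z_k|\le C$ imply $\pi(Z_k,\beta)\le V_H+o(1)$.

By (4.6) and the choice of $\Lambda$, we have $\Pi_k\le V_H+o(1)$ except at an expected fraction $o(1)$ of the dates. At the remaining dates $\Pi_k\le C$. Now apply (4.5). ∎

## 5 Examples

### 5.1 The duality gap with a single observation

Let $\mu=0$ and $n=1$, let the agent be risk-neutral, and drop the cap. Take a bounded $(m,R,\varepsilon)$-forcing payoff $g$ for $S^\star$ with margin greater than $\|c\|$. Offer $g(X_m/\sqrt\delta)$.

The total cost lies in $[0,\|c\|]$, so the agent's continuation values lie in $[u_j-\|c\|,u_j]$. Every optimal response therefore has $|a(\beta_k)-S^\star|<\varepsilon$ whenever $|X_k|\le R\sqrt\delta$. For large $R$, Doob's inequality shows that this holds at all dates with probability at least $1-\varepsilon$.

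In the counter-example of [4, Section 5.2], $\mathbf\Sigma=[0,1]$, the agent's cost is $1-S^2$, and the principal also bears the cost $S^3$. With horizon $1$ and reservation utility $0$, forcing gives her $-23/27$, while the contracts of [5] give $-1$.

Apply the construction above with $S^\star=2/3$, and add a constant so that participation binds. Her payoff tends to $\max_S(S^2-S^3-1)=-23/27$ as $\varepsilon\to0$. This maximum is also her first-best value. Hence bounded continuous functions of terminal output give her the value $-23/27$, as a supremum, for every $m$.

### 5.2 Both limits in one model

Let $B=\{1,2,3\}$, $a(b)=b$, $p=1$ and $r=2$. Action $2$ has drift $1$ and cost $1/2$. The other two actions have zero drift and zero cost.

The variance identifies the action, so action $2$ can be forced with $z=0$, and $V_F=1/2$. It maximises $h(z,\gamma,\cdot)$ for some $\gamma$ only if $z\ge1/2$, and then $\pi(z,2)=1/2-2z^2\le0$. Hence $V_H=0$. With a cap as in Assumption 4.1, Theorems 4.2 and 4.3 give
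$$\lim_{n\to\infty}V_{n,m_n}=\begin{cases}1/2,&\text{if }m_n=o(\sqrt{\log n}),\\0,&\text{if }m_n\ge n^\alpha\text{ for some }\alpha>0.\end{cases}$$

## A Appendix

*Proof of Lemma 4.4.* Let $\ell_0$ be the largest power of $4$ not exceeding $m^{2/3}$. Put $\ell_j:=4^{-j}\ell_0$ and $J:=\lfloor\frac14\log_4m\rfloor$, so that $\ell_J\ge m^{5/12}/4$. Partition the dates into consecutive intervals of length $\ell_j$, called generation $j$. We discard the last incomplete interval of generation $0$, which contains $\mathsf k$ with probability $o(1)$.

For an interval $I$, let $\rho(I,y)$ be the expected fraction of $I$ spent in $\mathcal D$ by the chain started from $y$ at the first date of $I$. Fix $\eta\in(0,1)$, $K\ge4$ and an integer $i\ge1$ with
$$(1-\eta/4)^{4^i/2}\le K^{-2}.$$
Throughout, $m$ is large, and all intervals have generation at most $J+i$.

*Step 1: continuity.* There is $c_1>0$ such that
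$$|\rho(I,y)-\rho(I,y')|\le\eta/4\quad\text{if }|y-y'|\le c_1\sqrt{|I|}.\tag{A.1}$$
By Pinsker's inequality, removing the drift on $I$ changes the law by $O(\sqrt{\ell_0/m})=o(1)$ in total variation. We may therefore couple two driftless copies. Let $Z$ be their difference. Use independent steps when $|Z|>z_0$, a maximal coupling when $0<|Z|\le z_0$, and identical steps when $Z=0$.

Put $\Phi(z):=(C_1+|z|^{1/2})\mathbf 1_{\{z\ne0\}}$. For $z_0$ large, Taylor's formula shows that $\Phi$ has drift at most $-|z|^{-3/2}/C$ on $\{|z|>z_0\}$. On $\{0<|z|\le z_0\}$, the copies meet with probability bounded below, so the drift is at most $-1$ for $C_1$ large.

Stop when $Z=0$, when $|Z|\ge\sqrt t$, or after $t$ steps. Optional stopping gives
$$\mathbb P(Z_t\ne0)\le C\,\Phi(Z_0)\,t^{-1/4}.$$
Taking $t=\lceil\eta|I|/16\rceil$ and $c_1$ small proves (A.1).

*Step 2: reaching an interval.* For all $K',\varepsilon>0$, there is $c_2>0$ with the following property. For large $t\le\ell_0$ and $|x-y|\le K'\sqrt t$, the chain started from $y$ is within $\varepsilon\sqrt t$ of $x$ after $t$ steps with probability at least $c_2$.

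To see this, replace the drift by $-\lambda(Y-x)/t$. Under the new law $\mathbb Q$, after $l\le t$ steps,
$$\mathbb E^{\mathbb Q}(Y-x)^2\le e^{-\lambda l/t}K'^2t+\overline s\,t/\lambda.$$
For a large fixed $\lambda$, the target event $E$ has $\mathbb Q(E)\ge1/2$. The same estimate bounds the relative entropy of $\mathbb Q$ with respect to the original law by a constant $C$. The entropy inequality $\mathbb Q(E)\log(1/\mathbb P(E))\le C+\log2$ gives the claim.

*Step 3: most scales are saturated.* Let $I_j$ be the interval of generation $j$ that contains $\mathsf k$, and let $t_j$ be its first date. With $\mathcal G_j:=\sigma(I_j,Y_0,\dots,Y_{t_j})$, the process
$$\rho_j:=\rho(I_j,Y_{t_j})=\mathbb P\big((\mathsf k,Y_{\mathsf k})\in\mathcal D\mid\mathcal G_j\big)$$
is a martingale in $[0,1]$. Therefore
$$\mathbb P\Big((\mathsf k,Y_{\mathsf k})\in\mathcal D,\ \min_{j<J}\rho_j<\eta\Big)\le\eta,\qquad \sum_{j<J}\mathbb E(\rho_{j+i}-\rho_j)^2\le i.\tag{A.2}$$

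Call $j$ *saturated* if $\rho(I',y)\ge\eta/4$ for every interval $I'$ of generation $j+i$ in the second half of $I_j$, and for every $y$ with $|y-Y_{t_j}|\le2K\sqrt{\ell_j}$.

Suppose that $\rho_j\ge\eta$ and that $j$ is not saturated, as witnessed by $(I',y)$. By (A.1), $\rho(I',\cdot)\le\eta/2$ within distance $c_1\sqrt{|I'|}$ of $y$. Given $\mathcal G_j$, we have $I_{j+i}=I'$ with probability $4^{-i}$. Independently, by Step 2, the chain starts $I'$ in that neighbourhood with probability at least $c_2$. Hence
$$\mathbb E[(\rho_{j+i}-\rho_j)^2\mid\mathcal G_j]\ge4^{-i}c_2\eta^2/4.$$
By (A.2), the expected number of scales satisfying this inequality is bounded independently of $m$.

Call $j<J$ *useful* if it is saturated, if $I_{j+1}$ lies in the first half of $I_j$, and if $|Y_{\mathsf k}-Y_{t_j}|\le K\sqrt{\ell_j}$. The second condition holds with probability $1/2$, independently across scales. The third fails with probability at most $C/K^2$. Here and below, $C$ is independent of $K$ and $\eta$.

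By the law of large numbers and Markov's inequality, we can discard an event of probability at most $\eta+C/K^2+o(1)$, outside which $(\mathsf k,Y_{\mathsf k})\in\mathcal D$ implies that at least $J/4$ scales are useful.

*Step 4: decay across useful scales.* Fix such an outcome, and put $y_*:=Y_{\mathsf k}$ and $\chi_m:=1$. Let $\bar\chi_j$ be the supremum of $\chi$ over the box
$$\{(k,y):t_j\le k\le t_j+\ell_j,\ |y-y_*|\le K\sqrt{\ell_j}\}.$$
These boxes are nested, so $\bar\chi_j$ is non-increasing.

Let $j$ be useful, and start a fresh chain from a point of box $j+1$. Stop it at date $t_j+\ell_j$, or earlier if its distance from $y_*$ exceeds $\frac34K\sqrt{\ell_j}$. By Doob's inequality, this spatial exit has probability at most $C/K^2$.

If there is no exit, the chain crosses the $4^i/2$ intervals of generation $j+i$ in the second half of $I_j$. By saturation, it visits $\mathcal D$ in each of them with conditional probability at least $\eta/4$. The probability of having no exit and no visit is thus at most $K^{-2}$.

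The stopped chain lies in box $j$ unless some step is longer than $\sqrt{\ell_j}$, which has probability at most $e^{-m^{1/3}}$. The Markov property gives
$$\bar\chi_{j+1}\le(C/K^2)\,\bar\chi_j+e^{-m^{1/3}}.$$
For $K$ large enough in terms of $q$, and then $m$ large,
$$\bar\chi_J\le(C/K^2)^{J/4}+Je^{-m^{1/3}}\le m^{-q}.$$

Finally, $\tau\le\sqrt{\ell_J}$, and $\mathsf k+\tau<t_J+\ell_J$ with probability $1-o(1)$. Box $J$ then contains the region in the statement. Since $\eta$ is arbitrarily small and $K$ arbitrarily large, the lemma follows. ∎
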